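# Minimax estimation of the quantile-based entropy function under length-biased sampling: the bias improves the rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately Shannon entropy can be estimated from a length-biased sample. For lifetime densities with Hölder smoothness $s>0$ and bounded mean, the minimax root mean squared error is of exact order $n^{-s/(s+2)}/\log n+\sqrt{\log n/n}$. No lower bound on the density and no inverse moment is assumed. For every $s$, this is polynomially smaller than the minimax error from an unbiased sample of the same size. For $s<2$, no sampling weight gives a better order than length bias. For $s\ge2$, we find the exact minimax constant and the limit law of an estimator that attains it. When the density is positive at the origin, its asymptotic variance is $s+1$ times smaller than that of inverse-length weighting, even if the latter is given the true density. The rates and constants are also obtained under a bounded $p$-th moment.

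## 1. Introduction

Let $X$ be a lifetime with density $f$, quantile function $Q$ and quantile density $q=1/f(Q)$. Its Shannon entropy, in the quantile form used by Sunoj and Sankaran (2012), is

$$\xi(f)=\int_0^1\log q(u)\,du=-\int_0^\infty f(x)\log f(x)\,dx .$$

Prevalent cohorts and line transects do not produce copies of $X$. They produce observations $Y_1,\dots,Y_n$ with the length-biased density $xf(x)/\mu$, where $\mu=EX$. The standard correction gives $Y_i$ the weight $1/Y_i$ (Cox, 1969; Vardi, 1982; Jones, 1991).

Oliazadeh et al. (2021) and Rajesh et al. (2022) applied this correction to entropy. Pavithradas and Rajesh (2025) built two entropy estimators from the quantile density estimators of Akbari et al. (2019). Their assumptions include a bounded $f''$ and $EY^{-2}<\infty$, and their stated error bounds are at best of order $(\log\log n/n)^{1/3}$. The inverse moment condition forces $f(0)=0$, so it excludes the exponential law. These works leave open the best possible accuracy, and how much of it is lost through the bias.

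More is known for direct samples. Han et al. (2020) found minimax rates over Lipschitz balls, for compact support and for Orlicz tail conditions of rapid growth. Jiao et al. (2018) treated Hölder balls on a torus up to logarithms. Zhao and Lai (2020) studied twice differentiable densities with unbounded support, including heavy tails. For estimating the density itself, Efromovich (2004) showed that a regular sampling bias changes the constant in the minimax risk.

For entropy, we show that length bias improves the exponent. Over Hölder densities with bounded mean, the minimax root mean squared errors satisfy

$$R_n^{\text{length-biased}}\asymp\frac{n^{-s/(s+2)}}{\log n}+\sqrt{\frac{\log n}{n}},\qquad
R_n^{\text{direct}}\gtrsim\frac{n^{-s/(2s+2)}}{(\log n)^{(s+2)/(2s+2)}} .$$

The second bound is sharp for $s\le2$. The gain comes from the tail. A density can place mass of order $1/T$ in narrow bumps near a distant point $T$, and the entropy depends on their shape. A direct sample rarely visits these bumps, whereas a fixed fraction of a length-biased sample falls there. The shortage of observations near zero costs only a logarithm.

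The proofs use polynomial approximation and moment matching, as developed by Lepski et al. (1999), Cai and Low (2011), Jiao et al. (2015) and Wu and Yang (2016). The combination of a pilot estimate with local $U$-statistics, and the use of random bumps in the lower bound, follow Han et al. (2020). To obtain the exact logarithm, we remove the smoothing bias by analytic continuation across bandwidths. This resembles ensemble extrapolation (Sricharan et al., 2013), but needs no expansion of the bias. A smoothness-dependent constant at the rate $\sqrt{\log n/n}$ has a precedent in Wicksell's problem (Groeneboom and Jongbloed, 1995; Gili et al., 2024).

Section 2 sets out the model. Section 3 constructs the estimator and proves the upper and lower bounds; the main results are Theorems 3.5 and 3.6. Section 4 compares them with direct sampling and with inverse-length weighting, and Section 5 concludes.

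## 2. Estimation from biased samples

A *weight* is a known measurable function $w:(0,\infty)\to(0,\infty)$ that is integrable over bounded intervals. We observe independent $Y_1,\dots,Y_n$ with density $wf/\mu$, where $\mu=\int wf$ is unknown. Direct sampling is $w=1$, and length-biased sampling is $w(x)=x$.

Put $\lambda=f/\mu$, $\phi(u)=-u\log u$, $A=\int\lambda$ and $B=\int\phi(\lambda)$. Then $A=1/\mu$ and

$$\xi(f)=\Phi(A,B),\qquad \Phi(A,B)=\log A+B/A. \tag{1}$$

It is convenient to begin with a Poisson sample size. Let $m=n-n^{2/3}$, extend the sample to an infinite sequence, and let $N$ be an independent Poisson variable with mean $m$. Then $\Pi=\{Y_1,\dots,Y_N\}$ is a Poisson process with intensity $mw\lambda$. For a function $K$, set

$$Z(K)=\sum_{y\in\Pi}\frac{K(y)}{mw(y)},\qquad Z^\circ(K)=Z(K)-\int K\lambda .$$

The $j$-th cumulant of $Z(K)$ is $\int K^j\lambda/(mw)^{j-1}$. The final estimator will depend on $Y_1,\dots,Y_n$ only.

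### Assumptions

Fix $s>0$, $p\ge1$ and $L,M<\infty$, and let $r=\lceil s\rceil-1$.

1. The density $f$ on $[0,\infty)$ satisfies
$$\|f\|_{C^s}:=\sum_{j=0}^r\|f^{(j)}\|_\infty+\sup_{x\ne y}\frac{|f^{(r)}(x)-f^{(r)}(y)|}{|x-y|^{s-r}}\le L .$$
2. $\int x^pf(x)\,dx\le M$.
3. Some density satisfies both inequalities strictly.

Let $\mathcal F$ be the class of densities satisfying 1 and 2. We call $f$ *interior* if both inequalities are strict.

### Remark

A finite mean is needed to define length-biased sampling, so $p=1$ is the basic case. The density may vanish anywhere and may be positive at zero. Assumption 3 only rules out degenerate choices of $L$ and $M$.

For a random variable $V$, write $\|V\|=(E|V|^2)^{1/2}$. Define the minimax risk and a family of rates by

$$R_n(w)=\inf_{\hat\xi}\ \sup_{f\in\mathcal F,\ \int wf<\infty}\|\hat\xi-\xi(f)\|,\qquad
r_n(\alpha,s)=\big\{n^s(\log n)^{s+2}\big\}^{-\frac{p}{(p+1)(s+1)-\alpha s}} .$$

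Throughout, $\ell=\log n$ and $n$ is sufficiently large. The positive constants $c,C$ may change from line to line and do not depend on $n$ or on $f\in\mathcal F$. We fix a smooth function $\chi:[0,\infty)\to[0,1]$ that equals $1$ on $[0,1/2]$ and $0$ on $[1,\infty)$.

## 3. Entropy estimation

### 3.1. The estimator

In Sections 3.1 and 3.2, $w(x)=x^\alpha$ with $0\le\alpha\le1$, and $\beta=\min(s,2)$.

**Lemma 3.1.** *There are constants $\Lambda\ge1$ and $C_0$ such that the following hold for all $f\in\mathcal F$.*

*(a) We have $c\le\mu\le C$, $\lambda\le\Lambda$ and $|\lambda(x)-\lambda(y)|\le C|x-y|^{\min(s,1)}$. For $0<u\le x$, the average of $\lambda$ over $[x-u,x+u]$ is within $C_0u^\beta$ of $\lambda(x)$.*

*(b) For $x\ge3$,*
$$\lambda(x)\le Cx^{-\frac{p\beta}{\beta+1}},\quad \int_x^\infty\lambda\le Cx^{-p},\quad \int_x^\infty\lambda^{2/3}\le Cx^{\frac{1-2p}3},\quad \int_x^\infty|\phi(\lambda)|\le Cx^{-p}\log x .$$

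*Proof.* Since $f\le L$, we have $P(X>1/(2L))\ge1/2$, so $\mu\ge c$. Also $\mu\le1+M$. The rest of (a) follows from Taylor's formula, because the linear term averages to zero.

By (a) and the moment bound, $\lambda(x)\le Cx^{-p}/u+C_0u^\beta$ for $u\le1$. Taking $u=x^{-p/(\beta+1)}$ gives the first bound in (b). The next two follow from the inequalities of Markov and Hölder. For the last, use
$$-u\log\Lambda\le\phi(u)\le u\log(1/t)+t\qquad(0\le u\le\Lambda,\ t>0) \tag{2}$$
with $u=\lambda(y)$ and $t=y^{-p-1}$. ∎

In particular, there is a compact rectangle $\mathcal R\subset(0,\infty)\times\mathbb R$ that contains a neighbourhood of fixed radius of every possible pair $(A,B)$.

We also use two elementary bounds, valid for $u,v\in[0,\Lambda+1]$:

$$|\phi(u)-\phi(v)|\le C|u-v|(1+|\log v|),\qquad |\phi(u)-\phi(v)|\le C\ell\,(|u-v|+1/n). \tag{3}$$

The first follows from the mean value theorem if $u>v$, and from $\phi(u)-\phi(v)=(v-u)\log v+u\log(v/u)$ if $u\le v$. The second holds because $\phi$ is $C\ell$-Lipschitz on $[1/n,\Lambda+1]$ and at most $\ell/n$ on $[0,1/n]$.

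**Lemma 3.2.** *For each integer $D\ge2$ there is a polynomial $S_D$ of degree at most $D$, whose coefficients have absolute sum at most $C6^D$, such that for every $\theta>0$*
$$|S_D(u)-\log u|\le C_\theta(D^2u)^{-\theta},\qquad 0<u\le1 .$$

*Proof.* With $u=\sin^2(\vartheta/2)$, we have $\log u=-\log4-2\sum_{k\ge1}k^{-1}\cos k\vartheta$. Define $S_D$ by inserting the factor $\chi(k/D)$ in this series. The function $\cos k\vartheta$ is the $k$-th Chebyshev polynomial in $1-2u$, and its coefficients in $u$ have absolute sum at most $6^k$.

The error is at most $2|\sum_k d_ke^{ik\vartheta}|$, where $d_k=(1-\chi(k/D))/k$. For $j\ge1$, the $j$-th differences of $(d_k)$ have absolute sum at most $C_jD^{-j}$. Since $|1-e^{i\vartheta}|=2\sqrt u$, summation by parts bounds the error by $C_j(D\sqrt u)^{-j}$. This settles the case $D^2u\ge1$.

If $D^2u<1$, the terms with $k\le u^{-1/2}$ contribute at most $C+C\log(1/(D^2u))$. The others contribute at most $C$, by Abel summation. ∎

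**Tuning.** Put
$$h(x)=\Big(\frac{\ell}{nx^\alpha}\Big)^{1/(\beta+1)},\qquad \rho(x)=h(x)^\beta,\qquad b=\frac{n^{-1/(2s+2)}}{\ell}.$$
Define $T$ by $T^{p+1}\rho(T)=\ell^2$, and set
$$T_-=T\ell^{-9},\qquad T_+=T\ell,\qquad e_n=T^{-p}=r_n(\alpha,\beta).$$
Then $n^c\le T\le n^C$, the function $h$ is nonincreasing, and

$$nwh\rho=\ell,\qquad h(b)\le n^{-c}b,\qquad n^{-C}\le\rho\le n^{-c}\ \text{ on }[b,T_+]. \tag{4}$$

The middle bound uses $\beta+2<2s+2$. Since $\rho$ is a multiple of a power of $x$ with exponent in $[-2/3,0]$,

$$\int_0^{T_-}\rho\le\frac{3e_n}{\ell},\qquad\int_0^T\rho\le3\ell^2e_n,\qquad\int_0^{T_+}\rho\le3\ell^3e_n. \tag{5}$$

Lemma 3.1 also gives
$$\int_{b/2}^\infty\lambda^{2/3}/w\le C\ell. \tag{6}$$

Let $K_{x,j}$ be the uniform density on $[x-2^{-j}h(x),\,x+2^{-j}h(x)]$. We treat three regions separately.

**Near the origin, $0\le x\le b$.** Here we extrapolate from the observations in $[b,2b]$. Let $\mathsf p_0,\dots,\mathsf p_r$ be the orthonormal polynomials on $[1,2]$. Define $\hat\lambda(x)$ as the projection onto $[0,\Lambda]$ of $Z(W_x)$, where
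$$W_x(y)=b^{-1}\sum_{j=0}^r\mathsf p_j(x/b)\,\mathsf p_j(y/b)\,1_{[b,2b]}(y).$$

**The central region, $b<x\le T_-$.** Put $\hat\lambda(x)=Z(K_{x,0})+\rho(x)$.

**The tail, $T_-<x\le T_+$.** Split $\Pi$ by fair coin tosses into independent processes $\Pi'$ and $\Pi''$. From $\Pi'$, form the pilot values
$$Z'_x=\sum_{y\in\Pi'}\frac{2K_{x,0}(y)}{mw(y)},\qquad \tau=\min\{\Lambda+1,\ 2Z'_x+(C_0+2)\rho(x)\}.$$
Let $D=\lceil\eta\ell\rceil$ and $J=c_1D$. In the proof we first choose a large integer $c_1$ and then a small $\eta\in(0,1/2)$. Write
$$P_\tau(u)=-u\{\log\tau+S_D(u/\tau)\}=\sum_{k=1}^{D+1}\gamma_ku^k .$$
For complex $z$ with $|z|=1/4$, define
$$K_x^z=K_{x,0}+\sum_{j\ge1}z^j(K_{x,j}-K_{x,j-1}),\qquad
U_k(z)=\sum_{\substack{y_1,\dots,y_k\in\Pi''\\ \text{distinct}}}\ \prod_{i=1}^k\frac{2K_x^z(y_i)}{mw(y_i)},$$
where the sum is over ordered tuples. We estimate $\phi(\lambda(x))$ by
$$\hat\phi(x)=\frac1{2\pi i}\oint_{|z|=1/4}\Big(\sum_{k=1}^{D+1}\gamma_kU_k(z)\Big)\Big(\sum_{j=0}^Jz^{-j-1}\Big)\,dz ,$$
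which is real by conjugate symmetry. The kernel $K_x^z$ is bounded by $1/h(x)$ on the contour, and formally becomes a point mass at $z=1$. The integral extrapolates from the contour to $z=1$.

**Combining the regions.** Set
$$\hat A=\int_0^b\hat\lambda+Z(1_{(b,\infty)}),\qquad \hat B=\int_0^{T_-}\phi(\hat\lambda)+\int_{T_-}^{T_+}\hat\phi .$$
Let $\tilde\xi$ be the value of $\Phi$ at the projection of $(\hat A,\hat B)$ onto $\mathcal R$. The estimator is
$$\hat\xi_n=E\big[\tilde\xi\,1\{N\le n\}\mid Y_{1:n},\dots,Y_{n:n}\big],$$
where $Y_{i:n}$ are the order statistics. This averages over $N$, the coins and the ordering of the sample, so it does not involve $f$.

### 3.2. A uniform linear representation

Define
$$\psi(y)=-\frac{\mu\{\log f(y)+\xi(f)\}}{w(y)},\qquad\psi_a=\psi\,1_{(a,\infty)} .$$

**Theorem 3.3.** *Let $w(x)=x^\alpha$ with $0\le\alpha\le1$. For all $f\in\mathcal F$,*
$$\Big\|\hat\xi_n-\xi(f)-\frac1n\sum_{i=1}^n\{\psi_b(Y_i)-E\psi_b(Y)\}\Big\|\le C\delta_n,\qquad
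\delta_n=e_n+\frac{f(0)^{1/4}+\ell^{-\min(s,1)}}{\sqrt n}.$$

*Proof.*

**Step 1: the origin.** Let $\lambda^*=\sup_{[0,2b]}\lambda$. The kernel $W_x$ reproduces polynomials of degree $r$, and $|W_x|\le C/b$. Hence
$$\|\hat\lambda(x)-\lambda(x)\|\le C\big(b^s+b^{-1}\sqrt{\lambda^*/n}\big),\qquad 0\le x\le b .$$
Note that $b^{s+1}=n^{-1/2}\ell^{-s-1}$. If $\lambda^*\le\ell^{-4}$, apply the second bound in (3). Otherwise $\lambda\ge\lambda^*/2$ on $[0,2b]$, by Lemma 3.1(a). We then apply the first bound, together with $\sqrt{\lambda^*}(1+|\log\lambda^*|)\le Cf(0)^{1/4}$. In both cases,

$$\Big\|\int_0^b(\hat\lambda-\lambda)\Big\|+\Big\|\int_0^b\{\phi(\hat\lambda)-\phi(\lambda)\}\Big\|\le C\delta_n. \tag{7}$$

**Step 2: the central region.** Let $\bar\lambda=E\hat\lambda$. Then $\bar\lambda\ge\rho$ and $|\bar\lambda-\lambda|\le C\rho$, so (3) gives $|\phi(\bar\lambda)-\phi(\lambda)|\le C\ell\rho$.

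By (4), $K_{x,0}/(mw)\le C\rho(x)/\ell$. The cumulant formula therefore gives $E(\hat\lambda-\bar\lambda)^4\le C\rho^2\bar\lambda^2$. We also have
$$|\phi(u)-\phi(v)-\phi'(v)(u-v)|\le(u-v)^2/v\qquad(u\ge0,\ v>0).$$
Minkowski's inequality and (5) now yield
$$\Big\|\int_b^{T_-}\{\phi(\hat\lambda)-\phi(\lambda)\}-Z^\circ(G)\Big\|\le C\ell\int_b^{T_-}\rho\le Ce_n, \tag{8}$$
where $G(y)=\int_b^{T_-}\phi'(\bar\lambda(x))K_{x,0}(y)\,dx$.

We next replace $G$ by $G_0=\phi'(\lambda)1_{(b,\infty)}$. We claim that
$$m\|Z^\circ(G-G_0)\|^2=\int(G-G_0)^2\lambda/w\le n^{-c}. \tag{9}$$
If $x\ge b$ and $|x-y|\le h(b)$, then $h(x)/h(y)=1+O(n^{-c})$ by (4). Thus $|G|\le C\ell$. The integrand in (9) is therefore at most $C\ell^2\lambda^{5/6}/w$, and it vanishes for $y<b-h(b)$. Fix a small $\gamma>0$ and divide the remaining points as follows.

- The interval $|y-b|\le h(b)$ contributes at most $C\ell^2h(b)/b$.
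- The set $\{\lambda\le n^{-\gamma}\}$ contributes at most $C\ell^3n^{-\gamma/6}$, by (6). For small $\gamma$ it contains $[T_-/2,\infty)$, by Lemma 3.1(b).
- At any other $y$, the interval $[y-h(b),y+h(b)]$ lies in $[b,T_-]$. Hence $\int_b^{T_-}K_{x,0}(y)\,dx=1+O(n^{-c})$. On that interval, $\bar\lambda(x)/\lambda(y)=1+O(n^{\gamma-c})$, with $c$ independent of $\gamma$. For small $\gamma$, the difference $G(y)-G_0(y)$ is thus polynomially small, and (6) applies.

This proves (9).

**Step 3: bias in the tail.** Fix $x\in(T_-,T_+]$, write $h,\rho,\lambda$ for the values at $x$, and put
$$v=\lambda+\rho,\qquad t=v/\rho\ge1,\qquad a_j=\int K_{x,j}(y)\lambda(y)\,dy .$$
By Lemma 3.1, $|a_j-\lambda|\le C_0\rho2^{-j\beta}$. In particular $a_0+\rho\asymp v$.

Let $\mathcal E=\{|Z'_x-a_0|\le(a_0+\rho)/2\}$. The summands of $Z'_x$ are at most $C\rho/\ell$, and its variance is at most $Ca_0\rho/\ell$. Bernstein's inequality and the definition of $\tau$ give

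$$P(\mathcal E^c)\le2e^{-c_2\ell t},\qquad v\le\tau\le Cv\ \text{ on }\mathcal E. \tag{10}$$

We always have $\rho\le\tau\le\Lambda+1$. So, by Lemma 3.2,
$$\sum_k|\gamma_k|y^k\le C\ell\,y\,\{6\max(1,y/\tau)\}^D,\qquad y\ge0. \tag{11}$$

Consider
$$a(z)=a_0+\sum_{j\ge1}z^j(a_j-a_{j-1}).$$
This function is analytic for $|z|<2^\beta$. It satisfies $a(1)=\lambda$, and $|a(z)|\le Cv$ for $|z|\le2^{\beta/2}$.

The factorial moment formula for Poisson processes gives $EU_k(z)=a(z)^k$. Therefore $E[\hat\phi(x)\mid\Pi']$ is the sum of the Taylor coefficients of $P_\tau(a(z))$ of orders $0,\dots,J$. On $\mathcal E$, Cauchy's estimate on the circle $|z|=2^{\beta/2}$ and (11) show that

$$\big|E[\hat\phi(x)\mid\Pi']-P_\tau(\lambda)\big|\le\ell v\,C^D2^{-\beta J/2}\le\ell v\,e^{-D}. \tag{12}$$

The last inequality fixes $c_1$, independently of $\eta$.

Next we bound the second moment. Each factor in $U_k(z)$ has modulus at most $C\rho/\ell$. The number $N_x$ of points of $\Pi''$ in $[x-h,x+h]$ is Poisson with mean at most $C\ell t$. The Poisson moment bound $EN_x^j\le(EN_x+j)^j$ and $k\le D+1\le\ell$ give $\|U_k(z)\|\le(Cv)^k$. The contour integral costs a factor of at most $4^{J+1}$. By (11),

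$$E[\hat\phi(x)^2\mid\Pi']^{1/2}\le\ell v\,\{C_1\max(1,v/\tau)\}^D, \tag{13}$$

where $C_1$ does not depend on $\eta$. Choose $\eta$ so small that $(C_1t)^D\le e^{c_2\ell t/4}$ for all $t\ge1$, and $C_1^{2D}\le T^{1/4}$. Since $v/\tau\le t$, (10) and (13) give

$$\|\hat\phi(x)1_{\mathcal E^c}\|\le vn^{-c},\qquad\|\hat\phi(x)\|^2\le C\ell^2T^{1/4}v^2. \tag{14}$$

Also $|\phi(\lambda)|\le C\ell v$, by (2) with $t=\rho$. Combining (10), (12), (14) and Lemma 3.2, we obtain, for each $\theta>0$,

$$|E\hat\phi(x)-\phi(\lambda)|\le vn^{-c}+C_\theta\,\lambda\Big(\frac{v}{\ell^2\lambda}\Big)^\theta. \tag{15}$$

The last term is absent if $\lambda=0$. By Lemma 3.1 and (5), $\int_{T_-}^{T_+}v\le\ell^Ce_n$, so the first term has integral $o(e_n)$. For the second term there are three cases.

- Where $\lambda\ge\rho$, take $\theta=5p$. The integral is at most $C\ell^{-10p}T_-^{-p}\le Ce_n$.
- Where $\lambda<\rho$ and $x\le T$, take $\theta=1$. The integral is at most $C\ell^{-2}\int_0^T\rho\le Ce_n$.
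- Where $\lambda<\rho$ and $x>T$, take $\theta=1/3$. Here $\rho/\ell^2\le T^{-p-1}$, so the integral is at most $CT^{-(p+1)/3}\int_T^\infty\lambda^{2/3}\le Ce_n$.

Hence $\int_{T_-}^{T_+}|E\hat\phi-\phi(\lambda)|\le Ce_n$.

**Step 4: variance in the tail.** The variables $\hat\phi(x)$ and $\hat\phi(x')$ are independent when $|x-x'|>2h(T_-)$. By (14) and Lemma 3.1(b),
$$\operatorname{Var}\int_{T_-}^{T_+}\hat\phi\le4h(T_-)\int_{T_-}^{T_+}\|\hat\phi\|^2
\le\ell^C\,T^{1/4}\,T^{-\frac{p+1}\beta}\,T^{-\frac{p\beta}{\beta+1}}\,T^{-p}.$$
Up to logarithms, the last three factors bound $h(T_-)$, $\sup v$ and $\int v$. Since $(p+1)/\beta-p/(\beta+1)\ge1/2$, the variance is at most $\ell^CT^{-1/4}e_n^2$.

The part beyond $T_+$ satisfies $\int_{T_+}^\infty|\phi(\lambda)|\le C\ell\,T_+^{-p}\le Ce_n$.

**Step 5: normalization and sample size.** Steps 1–4 show that
$$(\hat A-A,\hat B-B)=V+V',\qquad V=\big(Z^\circ(1_{(b,\infty)}),\,Z^\circ(G_0)\big),\qquad\|V'\|\le C\delta_n .$$
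The coordinates of $V$ have variance at most $C\ell/n$ and fourth cumulant at most $Cn^{-3}b^{-2}\le Cn^{-2}$. Thus $\|\,|V|^2\|\le C\ell/n$.

The map $\Phi$ composed with the projection onto $\mathcal R$ is Lipschitz, and it has bounded second derivatives near $(A,B)$. Its linearization error is therefore at most
$$C\min(|V+V'|,|V+V'|^2)\le C(|V|^2+|V'|).$$
Differentiating (1) gives $\partial_A\Phi+\phi'(\lambda)\,\partial_B\Phi=-\mu(\log f+\xi)$. Hence
$$\Big\|\tilde\xi-\xi-\frac1m\sum_{i\le N}\psi_b(Y_i)+E\psi_b(Y)\Big\|\le C\delta_n .$$

Multiply the expression inside the norm by $1\{N\le n\}$ and condition on the order statistics. Neither operation increases the norm. The random sum becomes
$$\frac{E[N1\{N\le n\}]}{mn}\sum_{i=1}^n\psi_b(Y_i)=\frac{P(N<n)}n\sum_{i=1}^n\psi_b(Y_i).$$
Since $P(N\ge n)\le e^{-cn^{1/3}}$ and $E\psi_b^2\le C\ell$, the theorem follows. ∎

### 3.3. Lower bounds

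**Theorem 3.4.** *Let $s>0$ and $p\ge1$.*

*(a) If $0\le\alpha\le p$, then $R_n(x^\alpha)\ge c\,r_n(\alpha,s)$.*

*(b) $\inf_wR_n(w)\ge c\{r_n(p,s)+n^{-1/2}\}$, where the infimum is over all weights.*

*(c) If $\alpha>p$, then $R_n(x^\alpha)\ge c$.*

*Proof.* Multiplying an interior density by $\chi(x/x_0)$, with $x_0$ large, and normalizing gives an interior density $f_*$ with compact support. Fix also a smooth probability density $\zeta$ with compact support in $(0,1)$. The symbols $D,h,T$ are redefined in this proof.

**Step 1: two priors.** Let $D=\lceil4\ell\rceil$ and $\kappa=1/(2D^2)$. Suppose a polynomial $P$ of degree at most $D$ is within $d$ of $\log$ on $[\kappa,1]$. Then $P(u)-P(u/2)-\log2$ is bounded by $2d$ on $[D^{-2},1]$ and equals $-\log2$ at zero. The extremal growth property of Chebyshev polynomials gives
$$\log2\le2d\Big(\frac{D+1}{D-1}\Big)^D\le18d .$$
By Hahn–Banach duality, there are probability measures $\nu_0,\nu_1$ on $[\kappa,1]$ with equal moments up to order $D$ and
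$$\int\log u\,d(\nu_0-\nu_1)\ge(\log2)/9 .$$

As in Wu and Yang (2016), let $\Gamma_i(du)=(\kappa/u)\nu_i(du)$ and put the remaining mass at zero. Both $\Gamma_0$ and $\Gamma_1$ have mean $\kappa$, their moments agree up to order $D$, and
$$\int\phi\,d(\Gamma_1-\Gamma_0)\ge\kappa(\log2)/9. \tag{16}$$

**Step 2: random densities.** For part (b), take $\alpha=p$ in what follows. For a small constant $\varepsilon>0$, define $h$, $T$ and $k$ by
$$nT^\alpha h^{s+1}=\varepsilon\ell,\qquad T^{p+1}h^s=\ell^2,\qquad k=\lfloor T/(2h)\rfloor .$$
Then $T^{-p}\asymp r_n(\alpha,s)$ and $T/h=n\ell\,T^{\alpha-p}/\varepsilon$. Also $n^c\le k\le n^2$.

Place $2k$ disjoint translates $\zeta_1,\dots,\zeta_{2k}$ of $\varepsilon h^s\zeta(\cdot/h)$ in $[T,2T]$. Each has mass $\omega=\varepsilon h^{s+1}$. Number them so that $w_j=\int w\zeta_j$ is nondecreasing. With $U_1,\dots,U_k$ drawn independently from $\Gamma_i$, set
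$$\lambda_U=f_*+\sum_{j\le k}U_j\zeta_j+\kappa\sum_{j>k}\zeta_j,\qquad f_U=\lambda_U\Big/\int\lambda_U .$$
Thus only the half of the bumps that $w$ samples least is randomized.

Let $\Delta=k\kappa\omega\asymp\varepsilon T^{-p}$. With probability tending to one, $\sum U_j\le2k\kappa$. On that event the bumps add at most $C\varepsilon$ to the Hölder norm and to the $p$-th moment. Hence $f_U\in\mathcal F$ there, if $\varepsilon$ is small.

Formula (1) holds for $f_U$ with
$$A=\int\lambda_U=1+\Delta+\omega\sum_{j\le k}U_j,$$
$$B=\int\phi(\lambda_U)=\text{const}+\omega\sum_{j\le k}\Big[\phi(U_j)+U_j\Big\{\int\phi(\zeta)-\log(\varepsilon h^s)\Big\}\Big].$$
Under both priors, $EA=1+2\Delta$ and $EB=\xi(f_*)+O(\Delta\ell)$. By (16), the two values of $EB$ differ by at least $c\Delta$. The standard deviations of $A$ and $B$ are $O(\omega\ell\sqrt k)=o(\Delta)$. Therefore, under prior $i$,
$$\xi(f_U)=\xi_i+o_P(\Delta),\qquad\text{where }\xi_1-\xi_0\ge c\Delta. \tag{17}$$

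**Step 3: the priors cannot be distinguished.** Let $\lambda_0$ be the value of $\lambda_U$ at $U=0$, and put $m'=2n/\int w\lambda_0$. A Poisson process with intensity $m'w\lambda_U$ has at least $n$ points with probability at least $1-e^{-cn}$. Choosing $n$ of its points at random then gives a $w$-biased sample from $f_U$. It is enough to compare the two mixtures of such processes.

The counts in the first $k$ bumps are sufficient for $U$. They are independent Poisson variables with means $m'w_jU_j$. In case (a),
$$m'w_j\le CnT^\alpha\omega\le C\varepsilon\ell .$$
In case (b), the ordering gives $\int w\lambda_0\ge k\kappa w_j$ for $j\le k$. So, whatever $w$ is,
$$m'w_j\le2n/(k\kappa)\le C\varepsilon\ell .$$
For small $\varepsilon$, both bounds are at most $a=D/(4e)$.

Expand the Poisson probabilities $e^{-x}x^i/i!$ in powers of $x$. Terms of degree at most $D$ have the same mean under both priors. The total variation distance between the two laws of one count is therefore at most
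$$\sum_{j>D}\frac{(2a)^j}{j!}\le2^{-D}.$$
For all the counts together it is at most $k2^{-D}\to0$.

If an estimator had maximal risk below a sufficiently small multiple of $\Delta$, then by (17), comparing it with $(\xi_0+\xi_1)/2$ would distinguish the priors. This is impossible. No constant in case (b) depends on $w$, so we have proved (a) and the first term of (b).

**Step 4: the term $n^{-1/2}$.** Let $f$ be interior, and let $v$ be smooth with compact support in $\{f>0\}$. Put $f_t=(f+tv)/(1+t\int v)$. The derivative of the entropy and the Fisher information of one observation are
$$\dot\xi(t)=-\frac{\int\{\log f_t+\xi(f_t)\}\,v}{1+t\int v},\qquad I(t)=\operatorname{Var}_{f_t}\frac{v(Y)}{f(Y)+tv(Y)} .$$
The van Trees inequality (Gill and Levit, 1995), with prior density $a^{-1}\cos^2(\pi t/2a)$ on $[-a,a]$, gives for every estimator

$$\sup_{|t|\le a}E_{f_t}\{\hat\xi-\xi(f_t)\}^2\ge\frac{\inf_{|t|\le a}\dot\xi(t)^2}{n\sup_{|t|\le a}I(t)+\pi^2/a^2}. \tag{18}$$

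The density $f_*$ is continuous and compactly supported, so it is not constant on $\{f_*>0\}$. We can thus choose $v$ with $\dot\xi(0)\ne0$. For small $t$, the ratio $v/(f_*+tv)$ is bounded, so $I(t)\le C$ for every $w$. Taking $a=n^{-1/2}$ completes (b).

**Step 5: part (c).** Step 4 supplies two compactly supported interior densities with different entropies. Add $\varepsilon x_0^{-p}\zeta(\cdot-x_0)$ to each and normalize. For small $\varepsilon$, both results lie in $\mathcal F$.

Let $x_0\to\infty$ with $n$ fixed. The entropies converge to their original values. Since $\alpha>p$, with probability tending to one all $n$ observations fall in the added bump, where the two sampling laws agree. Le Cam's two-point bound gives (c). ∎

### 3.4. Minimax rates, the exact constant and the limit law

For length-biased sampling, define
$$\sigma^2(f)=\mu f(0)\{\log f(0)+\xi(f)\}^2,$$
with $\sigma^2(f)=0$ when $f(0)=0$.

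**Theorem 3.5.** *Suppose Assumptions 1–3 hold.*

*(a) For every $s>0$ and $p\ge1$, length-biased sampling has minimax risk*
$$R_n(x)\asymp r_n(1,s)+\sqrt{\log n/n},$$
*and $\hat\xi_n$ attains this order.*

*(b) For $0\le\alpha<1$, we have $R_n(x^\alpha)\ge c\{r_n(\alpha,s)+n^{-1/2}\}$. If $s\le2$, this order is attained.*

*(c) Let $p=1$. If $s<2$, then*
$$R_n(x)\asymp\inf_wR_n(w)\asymp\frac{n^{-s/(s+2)}}{\log n},$$
*and no other power $x^\alpha$, $\alpha\ge0$, has this order. If $s\ge2$, then $R_n(x)\le C\sqrt{\log n}\,\inf_wR_n(w)$.*

*Proof.* We have $E\psi_a^2=\mu\int_a^\infty f(\log f+\xi)^2/w$. For $\alpha<1$ this is bounded, by Lemma 3.1(b). Theorems 3.3 and 3.4 then give (b).

Now let $\alpha=1$. The map $u\mapsto u(\log u+\xi)^2$ is Hölder continuous on $[0,L]$, and $f$ is Hölder continuous. Moreover $E\psi=0$. Together with Lemma 3.1(b), this gives, uniformly in $f\in\mathcal F$ and $0<a<1$,

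$$|E\psi_a|\le Ca,\qquad E\psi_a^2=\sigma^2(f)\log(1/a)+O(1),\qquad E\psi_a^4\le Ca^{-2}. \tag{19}$$

By Theorem 3.3, the risk of $\hat\xi_n$ is at most $C\{r_n(1,\beta)+\sqrt{\ell/n}\}$. From the definition of $r_n$,
$$r_n(1,\beta)=o(n^{-1/2})\quad\text{when } s\ge1+1/p. \tag{20}$$
This covers all $s\ge2$, and $\beta=s$ otherwise. The upper bound in (a) follows.

For the lower bound, let $f$ be interior with $\sigma^2(f)>0$. Choose $\delta>0$ with $f>0$ on $[0,\delta]$, and apply (18) with
$$v(x)=\frac{\chi(x/\delta)}{x+n^{-1/(2s+2)}},\qquad a=n^{-1/2}\ell^{-1/4}.$$
Since $\|v\|_{C^s}=O(\sqrt n)$, we have $\|f_t-f\|_{C^s}\to0$ and $f_t\in\mathcal F$, uniformly for $|t|\le a$.

The measures $v(x)\,dx$ and $xv(x)^2dx$ both have mass $(1+o(1))\ell/(2s+2)$. Each has bounded mass outside any fixed neighbourhood of zero. Hence, uniformly for $|t|\le a$,
$$\dot\xi(t)=-\{\log f(0)+\xi(f)+o(1)\}\frac{\ell}{2s+2},\qquad I(t)\le\frac{1+o(1)}{\mu f(0)}\cdot\frac{\ell}{2s+2}.$$
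As $a^{-2}=o(n\ell)$, inequality (18) gives, for every $\epsilon>0$,

$$\liminf_{n\to\infty}\ \frac n{\log n}\ \inf_{\hat\xi}\ \sup_{\tilde f\in\mathcal F,\ \|\tilde f-f\|_{C^s}\le\epsilon}E_{\tilde f}\{\hat\xi-\xi(\tilde f)\}^2\ge\frac{\sigma^2(f)}{2s+2}. \tag{21}$$

Such an $f$ exists. Mixing an interior density with a small multiple of $e^{-x}$ makes $f(0)>0$. If $\log f(0)+\xi(f)=0$, move slightly along the path $f_t$ with $v=\chi(\cdot/\delta)$. The derivative of $\log f_t(0)+\xi(f_t)$ at zero is $1/f(0)+O(\delta)$, which is nonzero for small $\delta$.

Inequality (21) and Theorem 3.4(a) complete (a). Part (c) follows from (a), (b) and Theorem 3.4. ∎

**Theorem 3.6.** *Suppose Assumptions 1–3 hold, $w(x)=x$ and $s\ge1+1/p$. Then*
$$\lim_{n\to\infty}\frac n{\log n}R_n(x)^2=\frac1{2s+2}\sup_{f\in\mathcal F}\sigma^2(f).$$
*The estimator $\hat\xi_n$ attains this constant and the local bound (21), since*
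$$\sup_{f\in\mathcal F}\Big|\frac n{\log n}E_f\{\hat\xi_n-\xi(f)\}^2-\frac{\sigma^2(f)}{2s+2}\Big|\to0. \tag{22}$$
*For each $f\in\mathcal F$,*
$$\sqrt{\frac n{\log n}}\,\{\hat\xi_n-\xi(f)\}\ \xrightarrow{d}\ \mathcal N\Big(0,\frac{\sigma^2(f)}{2s+2}\Big).$$
*If $f(0)=0$, then*
$$\sqrt n\,\{\hat\xi_n-\xi(f)\}\ \xrightarrow{d}\ \mathcal N\Big(0,\ \mu\int_0^1\frac{\{\log q(u)-\xi(f)\}^2}{Q(u)}\,du\Big),$$
*and this variance is finite.*

*Proof.* By (20), the remainder in Theorem 3.3 is $O(n^{-1/2})$ uniformly. Since $\log(1/b)\sim\ell/(2s+2)$, (19) gives (22).

Every $f\in\mathcal F$ is the limit of the interior densities $(1-\epsilon)f+\epsilon f_*$. By Lemma 3.1(b), $\sigma^2$ is continuous along this path. So (21) and (22) identify the limit of the minimax risk.

If $\sigma^2(f)>0$, Lyapunov's condition holds for $\psi_b(Y_i)$, because $E\psi_b^4/(n\ell^2)\to0$ by (19). This gives the first limit law. If $\sigma^2(f)=0$, it follows from (22).

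If $f(0)=0$, the remainder in Theorem 3.3 is $o(n^{-1/2})$. By (19), $E\psi^2<\infty$, and so $\psi_b\to\psi$ in mean square. The central limit theorem gives the limiting variance $E\psi^2$, which takes the stated form on substituting $x=Q(u)$. ∎

The risk bound also gives strong consistency that is uniform over the whole class.

**Corollary 3.7.** *Let $w(x)=x$, let $\epsilon_n=r_n(1,s)+\sqrt{\log n/n}$, and put $\bar\xi_n=\hat\xi_{2^{\lfloor\log_2n\rfloor}}$. For every $\delta>0$,*
$$\lim_{n_0\to\infty}\ \sup_{f\in\mathcal F}P_f\Big(\sup_{n\ge n_0}\frac{|\bar\xi_n-\xi(f)|}{\epsilon_n\log n}>\delta\Big)=0 .$$

*Proof.* By Theorem 3.5(a) and Markov's inequality, the block $2^j\le n<2^{j+1}$ contributes probability at most $C/(\delta j)^2$. These bounds are summable. ∎

## 4. Comparative study

### 4.1. Comparison with direct sampling

For densities with bounded mean, Theorem 3.5 gives the following orders of the minimax error.

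| Smoothness | Direct sample | Length-biased sample |
|---|---|---|
| $s=1$ | $n^{-1/4}(\log n)^{-3/4}$ | $n^{-1/3}(\log n)^{-1}$ |
| $s=2$ | $n^{-1/3}(\log n)^{-2/3}$ | $n^{-1/2}(\log n)^{1/2}$ |
| $s>2$ | at least $n^{-s/(2s+2)}(\log n)^{-(s+2)/(2s+2)}$ | $n^{-1/2}(\log n)^{1/2}$ |

For general $p$, the gain is polynomial whenever $s(p-1)<p+1$. For example, under a bounded second moment it holds for all $s<3$. These are comparisons of worst-case risks, and they do not say that length bias helps at every individual density.

### 4.2. Comparison with inverse-length weighting

The first estimator of Pavithradas and Rajesh (2025) has the form $-\int_0^1\log f_n(Q_n(u))\,du$. To isolate the effect of the weights, replace $f_n$ by the true density and let $Q_n$ be the quantile function of the Cox–Vardi estimator. This gives the oracle
$$\xi_n^{\rm or}=-\frac{\sum_iY_i^{-1}\log f(Y_i)}{\sum_iY_i^{-1}} .$$

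**Proposition 4.1.** *For every $f\in\mathcal F$,*
$$\sqrt{n/\log n}\,\{\xi_n^{\rm or}-\xi(f)\}\xrightarrow{d}\mathcal N(0,\sigma^2(f)/2).$$

*Proof.* We have
$$\xi_n^{\rm or}-\xi=\frac{n^{-1}\sum_i\psi(Y_i)}{\mu\,n^{-1}\sum_iY_i^{-1}},$$
and the denominator tends to one almost surely. Put $a=n^{-1/2}\ell^{-1/4}$. Then $P(\min_iY_i\le a)\le Cna^2\to0$, so we may replace $\psi$ by $\psi_a$.

By (19), $\psi_a$ has mean $O(a)$, variance $\sigma^2(f)\ell/2+o(\ell)$ and fourth moment $o(n\ell^2)$. The result follows from Lyapunov's theorem, or from Chebyshev's inequality if $\sigma^2(f)=0$. ∎

In the setting of Theorem 3.6, the oracle's asymptotic variance is thus $s+1$ times that of $\hat\xi_n$. With a bounded second derivative, the factor is three. The excess comes from observations between $n^{-1/2}$ and $n^{-1/(2s+2)}$. Their weights are so large that extrapolating the density into that range is more accurate than using them.

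For example, every exponential law has $\sigma^2(f)=1$. With $s=2$, the asymptotic variances are $\log n/(2n)$ for the oracle and $\log n/(6n)$ for $\hat\xi_n$.

## 5. Conclusion

We have found the minimax rate for the quantile-based entropy under length-biased sampling, including its logarithmic factors, for every smoothness $s>0$ and moment order $p\ge1$. For $s\ge1+1/p$ we have also found the exact constant and the limit law. Under a bounded mean, length bias is polynomially better than direct sampling. It is rate-optimal among all sampling weights when $s<2$, and within a factor $\sqrt{\log n}$ of optimal otherwise.

The estimator uses the parameters of the class, and its constants were chosen for the proofs. Data-driven tuning and finite-sample performance are not studied here.
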